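# Bias-corrected estimation of the ROC surface without a lower bound on the verification probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some subjects receive the gold standard, estimates of the true class fractions of a three-class diagnostic test must be corrected for verification bias. To Duc, Chiogna and Adimari proved asymptotic normality of four corrected estimators at fixed cut points, given a correct parametric model, bounded covariates and a verification probability π bounded away from zero. Here these three conditions are removed. We require only that either π or the disease probabilities have their level sets in a given Vapnik–Chervonenkis class, as in index models with an unknown monotone link. A single estimator is constructed whose error over the whole ROC surface is, for every sample size and covariate distribution, at most a constant times the minimax rate for known π. If E(1/π) is finite, it converges at the root-n rate to the efficient Gaussian process. A matching lower bound shows that this condition cannot be weakened.

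**Keywords:** verification bias, missing at random, ROC surface, weak overlap, double robustness.

## 1. Introduction

A continuous diagnostic test $T$ is often used to separate three ordered conditions, such as benign disease, early cancer and late cancer. Two cut points $c_1\le c_2$ divide its scale into three intervals, one for each class. The probability that a subject of class $k$ falls in the $k$th interval is the true class fraction $\mathrm{TCF}_k$. As the cut points vary, the three fractions trace the receiver operating characteristic (ROC) surface.

The true class is established by a gold standard, which is usually offered only to some subjects, chosen in the light of $T$ and of covariates. An analysis restricted to these subjects is biased. For two classes, Alonzo and Pepe (2005) proposed corrections under the missing at random (MAR) assumption. To Duc, Chiogna and Adimari (2016) extended them to three classes and, in their Theorem 3.1, proved consistency and asymptotic normality at a fixed pair of cut points.

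That theorem needs a correct parametric model, bounded covariates and a verification probability $\pi$ bounded away from zero. The last condition is awkward in this field, because subjects with very reassuring results are hardly ever sent to an invasive procedure.

Later work relaxes these conditions in part. To Duc, Chiogna and Adimari (2020) study nearest-neighbor imputation at fixed cut points, with smooth disease and verification probabilities and integrable $1/\pi$. Unknown monotone links are treated by Qin et al. (2019) and Liu and Qin (2024), and uniform expansions for distribution functions by Wang (2026), all under strict positivity. Hirshberg and Wager (2021) obtain efficiency under $E(1/\pi)<\infty$ when the outcome regression lies in a Donsker class.

When $E(1/\pi)=\infty$, root-$n$ estimation can fail (Khan and Tamer, 2010). Ma and Wang (2020) analyze this case with a parametric $\pi$ having a regularly varying tail. Dorn (2025) does so under polynomial tail bounds and rate conditions on both nuisance estimates. For discrete problems, Ma et al. (2022) find the minimax rate for every known $\pi$, and show that not knowing $\pi$ can cost a large factor.

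In this paper we show that, under a shape restriction, the cost is only a constant. No tail, moment, density or smoothness condition is imposed, and the restriction may hold for either the verification process or the disease process. The same estimator is efficient, uniformly in the cut points, as soon as $E(1/\pi)<\infty$. To our knowledge, the results with an unknown shape-restricted $\pi$ and arbitrary disease probabilities are new even for the estimation of a mean, and so is the doubly robust finite-sample bound.

Section 2 reviews the setting. Section 3 gives the estimator and the theorems, Section 4 two illustrations and Section 5 some conclusions. The main proofs are in the Appendix.

## 2. Background

### 2.1. Notation and assumption

Let $X=(T,A)\in\mathbb R^p$ collect the test result and the covariates. Let $D_1,D_2,D_3$ be the class indicators, observed only when the verification indicator $V$ equals one. MAR means that $V$ and the class are independent given $X$. Put
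$$\pi(X)=\Pr(V=1\mid X),\qquad \rho_k(X)=\Pr(D_k=1\mid X),\qquad \beta_k(c)=\Pr(T\ge c,\,D_k=1),$$
and $\theta_k=\beta_k(-\infty)$. Then
$$\mathrm{TCF}_1=1-\frac{\beta_1(c_1)}{\theta_1},\qquad \mathrm{TCF}_2=\frac{\beta_2(c_1)-\beta_2(c_2)}{\theta_2},\qquad \mathrm{TCF}_3=\frac{\beta_3(c_2)}{\theta_3}.\tag{2.1}$$
We treat one class at a time and then drop the index $k$. We write $\pi_i=\pi(X_i)$, $\rho_i=\rho(X_i)$ and $I_i(c)=\mathrm I(T_i\ge c)$. The norm $\|\cdot\|$ is the supremum over $c\in[-\infty,\infty)$.

### 2.2. Bias correction with parametric models

For imputations $f_i$ and weights $w_i$, let
$$\Psi(f,w)(c)=\frac1n\sum_{i=1}^n I_i(c)\{f_i+V_iw_i(D_i-f_i)\}.$$
To Duc et al. (2016) substitute such expressions in (2.1), using parametric fits $\hat\rho$ and $\hat\pi$. Their full imputation (FI), mean score imputation (MSI), inverse probability weighted (IPW) and semiparametric efficient (SPE) estimators correspond to $(f,w)=(\hat\rho,0)$, $(\hat\rho,1)$, $(0,1/\hat\pi)$ and $(\hat\rho,1/\hat\pi)$.

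### 2.3. A benchmark rate

Define $L=L_n$ and $\omega_n$ by
$$n\,E\min(L,1/\pi)=L^2,\qquad \omega_n=L/n.\tag{2.2}$$
The function $L^{-2}E\min(L,1/\pi)$ is continuous and strictly decreasing, so the solution is unique, and $\sqrt n\le L\le n$. If $\pi>0$ almost surely, then $\omega_n\to0$ and $n\omega_n^2\to E(1/\pi)\in[1,\infty]$.

This is the familiar balance of bias and variance for known weights truncated at $L$; compare Ma et al. (2022). With $F(t)=\Pr\{\pi(X)\le t\}$, Markov's inequality gives
$$ntF(t)\le (Lt)^2\qquad (t\ge 1/L).\tag{2.3}$$

## 3. Proposal

Fix a countable Vapnik–Chervonenkis (VC) class $\mathcal C$ of Borel subsets of $\mathbb R^p$, containing $\emptyset$ and $\mathbb R^p$. Let $\mathcal F$ consist of the functions $f:\mathbb R^p\to[0,1]$ that take finitely many rational values and satisfy $\{f\le s\}\in\mathcal C$ for all $s$. We call a function *shaped* if it is the almost sure limit, under the law of $X$, of a sequence in $\mathcal F$.

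If $\mathcal C$ contains the rational half-spaces, then $G(\tau^\top x)$ is shaped for every $\tau$ and every monotone $G:\mathbb R\to[0,1]$. To see this, approximate $G$ by step functions whose jumps avoid the atoms of $\tau^\top X$, and then make all coefficients rational. Logistic and probit models are special cases. Multinomial logistic probabilities are shaped once their sublevel sets with rational parameters are added to $\mathcal C$. These sets form a VC class (Anthony and Bartlett, 1999, Theorem 8.14).

Let $\mathcal F_n\subset[0,1]^n$ be the closure of $\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}$. The vector of values of a shaped function lies in $\mathcal F_n$ almost surely. Every sublevel set of a vector in $\mathcal F_n$ is a *trace* $\{i:X_i\in B\}$ of some $B\in\mathcal C$.

We build one estimator for shaped $\rho$ and one for shaped $\pi$, and then combine them. For simplicity, $n$ is a multiple of three. Ties in minimizations are broken by fixed measurable rules.

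### 3.1. Balanced imputation

This estimator adapts that of Hirshberg and Wager (2021). Let $\hat f$ minimize $\sum V_i(D_i-f_i)^2$ over $\mathcal F_n$. For $f,f'\in\mathcal F_n$, write $f\sim f'$ if $\sum V_i(f_i-f_i')^2\le n^{3/4}$. Put
$$\Delta(\gamma)=\sup_{f\sim f'}\Big\|\sum I_i(V_i\gamma_i-1)(f_i-f_i')\Big\|,\qquad \Delta_0(\gamma)=\sup_x\Big|\sum (V_i\gamma_i-1)\mathrm I(X_i\le x)\Big|,$$
where $X_i\le x$ is meant coordinatewise. Let $\hat\gamma$ minimize
$$\Gamma(\gamma)=\sum V_i\gamma_i^2+\Delta(\gamma)^2+n^{-1/2}\Delta_0(\gamma)^2,$$
and set $\hat\beta_{\rm BI}=\Psi(\hat f,\hat\gamma)$.

### 3.2. Stratified weighting

Split the sample into three equal folds. Each serves in turn as the main fold, with the other two as pilots.

**Strata.** In one pilot, let $N(B)$ and $N_V(B)$ count the subjects and the verified subjects with $X_i\in B$. For $b=2^{-j}$, $0\le j\le\log_2n$, this pilot selects a set $B\in\mathcal C$ minimizing
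$$Q_b(B)=\max_{B'\in\mathcal C}\Big\{\tfrac b2N(B'\setminus B)-N_V(B'\setminus B)\Big\}+\max_{B'\in\mathcal C}\Big\{N_V(B\setminus B')-2bN(B\setminus B')\Big\}.$$
Let $B_j$ be the intersection of the sets selected by the two pilots. It is a rough estimate of $\{\pi\le b\}$.

Stratum $S_j$ consists of the subjects of the main fold with $X_i\in(B_0\cap\dots\cap B_{j-1})\setminus B_j$. Put $m_j=2^{-j}|S_j|$. The stratum is *active* if $m_j\ge2$. It is *retained* if, in addition, $\sum_{S_j}V_i\le32m_j$.

**Weights.** In an active stratum, write $b=2^{-j}$, $m=m_j$ and $M=\lceil m^{1/3}\rceil$. Let $\mathcal A$ be a smallest family of subsets of $S_j$ such that each trace of $\mathcal C$ on $S_j$ differs from some member in at most $1/b$ subjects. Let
$$\mathcal U=\Big\{\frac18+\frac{31}{8M}\sum_{l=1}^M1_{E_l}:\ E_1,\dots,E_M\in\mathcal A\Big\}\subset[1/8,4]^{S_j}.$$
Let $\hat u\in\mathcal U$ minimize $\sum_{S_j}(V_iu_i^2-2bu_i)$, the usual least-squares criterion for inverse probabilities. Set $\hat w_i=\hat u_i/b$ in retained strata, and $\hat w_i=0$ for all other subjects.

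**Imputations.** The imputations are chosen to cancel the first-order error of the weights, an idea used by Wang and Shah (2024) in sparse models. We obtain them by defensive forecasting (Vovk, Takemura and Shafer, 2005).

Let $\tilde\rho$ be a universally consistent regression estimate with values in $[0,1]$, such as that of Stone (1977), fitted to the verified subjects of the pilots. Outside the active strata, put $g_i=\tilde\rho(X_i)$.

In an active stratum, sort the subjects by decreasing $T$ and cut them into blocks of $1/b$, the last possibly shorter. Let $\mathcal I$ be the family of initial unions of blocks, the empty one included. Form the two lists
$$\mathcal H_1=\{\pm(u-u')1_B/8\},\qquad \mathcal H_2=\{\pm(1_E-1_{E'})1_B/(2M)\},$$
where $u,u'\in\mathcal U$, $E,E'\in\mathcal A$ and $B\in\mathcal I$. Give each $h\in\mathcal H_r$ the mass $q_h=1/(3|\mathcal H_r|)$. One further sequence, $h^*_i=\{\tilde\rho(X_i)-g_i\}/(2M)$, has mass $1/3$.

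Now go through the stratum in the original order of the indices. Put
$$\Phi_i(h)=q_h\exp\sum_{l\in S_j,\ l<i}V_l\{h_l(D_l-g_l)-h_l^2\},$$
and let $g_i$ be the point of $[0,1]$ nearest to
$$\tilde\rho(X_i)+\frac{2M}{\Phi_i(h^*)}\sum_{r=1}^2\sum_{h\in\mathcal H_r}\Phi_i(h)h_i.\tag{3.1}$$
After all three folds have been treated, set $\hat\beta_{\rm SW}=\Psi(g,\hat w)$.

### 3.3. Doubly robust combination

For an active stratum and a vector $f$ with entries in $[0,1]$, define
$$Z_j(f)=8\max_{h\in\mathcal H_1}\sum_{S_j}V_i\{h_i(D_i-f_i)-h_i^2\}+8M\max_{h\in\mathcal H_2}\sum_{S_j}V_i\{h_i(D_i-f_i)-h_i^2\}.$$
This is nonnegative, since both lists contain zero. Let $Z(f)$ be the sum of $2^jZ_j(f)$ over the retained strata of the three folds, and put
$$R=\frac1n\min_{f\sim\hat f}\Big\{\Big\|\sum I_iV_i(\hat\gamma_i-\hat w_i)(D_i-f_i)\Big\|+Z(f)\Big\}.$$
The fit of the two shape restrictions is measured by
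$$t_\rho=\min_{f\in\mathcal F_n}\sup_x\Big|\sum V_i(D_i-f_i)\mathrm I(X_i\le x)\Big|,\qquad t_\pi=\min_{f\in\mathcal F_n}\sup_x\Big|\sum (V_i-f_i)\mathrm I(X_i\le x)\Big|.$$
The final estimator $\hat\beta$ is defined as follows.

1. If $t_\rho>n^{3/4}$, then $\hat\beta=\hat\beta_{\rm SW}$.
2. If $t_\rho\le n^{3/4}<t_\pi$, then $\hat\beta=\hat\beta_{\rm BI}$.
3. Otherwise, $\hat\beta(c)$ is the point of $[\hat\beta_{\rm BI}(c)-R,\ \hat\beta_{\rm BI}(c)+R]$ nearest to $\hat\beta_{\rm SW}(c)$.

We obtain $\widehat{\mathrm{TCF}}_k$ by substituting $\hat\beta_k$ in (2.1) and truncating to $[0,1]$. A ratio with zero denominator is read as zero.

### 3.4. Asymptotic distribution theory

We assume that

- (B1) the subjects are independent and identically distributed, and MAR holds;
- (B2) $\pi(X)>0$ almost surely, and $\theta_1,\theta_2,\theta_3>0$;
- (B3) $\pi$ is shaped, or $\rho_1,\rho_2,\rho_3$ are shaped.

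One need not know which alternative in (B3) holds. Let $D_k^*=\rho_k+V(D_k-\rho_k)/\pi$. Let $J_1,J_2,J_3$ be the indicators of $T<c_1$, $c_1\le T<c_2$ and $T\ge c_2$, and put
$$\varphi_k=(J_k-\mathrm{TCF}_k)D_k^*/\theta_k .$$

**Theorem 3.1.** *Assume (B1)–(B3).*

*(a) There is a constant $C$, depending only on $p$ and the VC dimension of $\mathcal C$, such that for all $n$ and $k=1,2,3$,*
$$E\sup_{c_1\le c_2}\big|\widehat{\mathrm{TCF}}_k-\mathrm{TCF}_k\big|\le C\,\omega_n/\theta_k .$$

*(b) If $E(1/\pi)<\infty$, then*
$$\sup_{c_1\le c_2}\Big|\sqrt n\,(\widehat{\mathrm{TCF}}_k-\mathrm{TCF}_k)-\frac1{\sqrt n}\sum_{i=1}^n\varphi_{ki}\Big|=o_p(1),\qquad k=1,2,3.$$
*The three processes converge jointly, in the supremum norm, to the centered Gaussian process with the covariance function of $(\varphi_1,\varphi_2,\varphi_3)$.*

*Proof.* The Appendix shows that, for each class,
$$E\min\{1,\|\hat\beta-\beta\|\}\le C\omega_n,\tag{3.2}$$
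$$\Big\|\hat\beta-n^{-1}\sum I_iD_i^*\Big\|=o_p(n^{-1/2})\quad\text{if }E(1/\pi)<\infty.\tag{3.3}$$
Let $e=\|\hat\beta-\beta\|$. The error of the estimated fraction is at most $6e/\theta$ when $e\le\theta/2$, and is always at most one. It is therefore at most $6\min(1,e)/\theta$, which gives (a).

In (b), the class $\{\mathrm I(T\ge c)D^*\}$ is Donsker, because $D^*$ is square integrable. Hence (3.3) and the delta method prove the claim for the untruncated ratios.

Truncation acts only where $\mathrm{TCF}_k$ is within $O_p(n^{-1/2})$ of $0$ or $1$. We have
$$E\varphi_k^2\le\theta_k^{-2}E\{(J_k-\mathrm{TCF}_k)^2\rho_k/\pi\},\qquad E\{(J_k-\mathrm{TCF}_k)^2\rho_k\}=\theta_k\mathrm{TCF}_k(1-\mathrm{TCF}_k).$$
By (A.4), $E\varphi_k^2$ tends to zero uniformly over such cut points. By asymptotic equicontinuity, the untruncated error is $o_p(n^{-1/2})$ there, and so is the effect of truncation. ∎

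The functions $\varphi_k$ are the efficient influence functions under MAR, whether or not $\pi$ is known (Robins, Rotnitzky and Zhao, 1994; Hahn, 1998). Thus the covariance that the SPE estimator has with two correct parametric models is reached here with one shape restriction.

The rate in (a) and the condition in (b) are sharp, by a standard two-point argument.

**Theorem 3.2.** *Let $P$ satisfy (B1) and (B2), with $\rho_1,\rho_2,\rho_3\ge\eta>0$. Fix $c_1$, and let $a=\min(\mathrm{TCF}_1,1-\mathrm{TCF}_1)$. For each $n$ there is a law $P'$, with the same $\pi$ and the same law of $X$, such that every estimator of $\mathrm{TCF}_1$ errs by at least $a\eta\omega_n/8$ with probability at least $0.4$ under $P$ or under $P'$.*

*Proof.* Let $\delta=\pm(\eta/4)\min\{1,1/(L\pi)\}$, with the plus sign when $T<c_1$. Obtain $P'$ by replacing $(\rho_1,\rho_2)$ with $(\rho_1+\delta,\rho_2-\delta)$. By (2.2), $E|\delta|=\eta\omega_n/4$. The fraction therefore increases by
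$$E\{(J_1-\mathrm{TCF}_1)\delta\}/\theta_1'\ge a\eta\omega_n/4,$$
where $\theta_1'\le1$ is the prevalence under $P'$.

Since $\pi\min\{1,1/(L\pi)\}^2\le L^{-2}\min(L,1/\pi)$, the Kullback–Leibler divergence between the two samples is at most $2nE(\pi\delta^2)/\eta\le\eta/8\le1/24$. By Pinsker's inequality their total variation distance is below $1/6$. The two error probabilities thus sum to at least $5/6$. ∎

If $\pi$ is shaped, both laws satisfy (B1)–(B3). If also $a>0$ and $E(1/\pi)=\infty$, then $\sqrt n\,\omega_n\to\infty$. In that case no estimator is root-$n$ consistent locally uniformly at $P$, even if $\pi$ and the law of $X$ are known.

## 4. Two illustrations

### 4.1. Normal markers and threshold rules

In Study 1 of To Duc et al. (2016), $(T,A)$ follows a normal mixture and $\operatorname{logit}\pi=0.5-0.3T+0.75A$. The covariates are unbounded and $\inf\pi=0$, so this design lies outside their theorem. However,
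$$E(1/\pi)=1+E\exp(-0.5+0.3T-0.75A)<\infty .$$
Theorem 3.1(b) applies with half-spaces, and the estimator does not need to know the link.

Their Study 2 uses a rule with one threshold on $T$ and one on $A$, under which IPW with a logistic working model is biased. This rule is shaped if $\mathcal C$ contains the unions and intersections of two rational half-spaces.

### 4.2. Steep verification rules

Suppose that $F(t)\asymp t^{\alpha}$ as $t\to0$. Then (2.2) gives
$$\omega_n\asymp n^{-1/2}\ \ (\alpha>1),\qquad \omega_n\asymp(\log n/n)^{1/2}\ \ (\alpha=1),\qquad \omega_n\asymp n^{-\alpha/(1+\alpha)}\ \ (\alpha<1).$$
For a probit rule whose index is $N(0,\sigma^2)$, we have $F(t)=t^{1/\sigma^2+o(1)}$. Part (b) applies when $\sigma<1$, and the rate is $n^{-1/(1+\sigma^2)+o(1)}$ when $\sigma\ge1$. The same estimator attains all these rates, with no trimming level to choose.

## 5. Conclusions

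One shape restriction suffices to estimate the whole ROC surface at the rate available when the verification rule is known. Integrability of $1/\pi$ is the exact condition for this rate to be root-$n$, and the estimator is then efficient.

Three limitations remain. The construction uses very large lists and is not offered as a practical algorithm. No limit law is claimed when $E(1/\pi)=\infty$. Finally, FI and MSI can be more precise when a parametric disease model is exactly right, because they extrapolate. Theorem 3.2 concerns estimators that must remain valid without such a model.

## Appendix A. Asymptotic distribution results

We prove (3.2) and (3.3) for $\hat\beta_{\rm BI}$ when $\rho$ is shaped, then for $\hat\beta_{\rm SW}$ when $\pi$ is shaped, and finally for $\hat\beta$. The constants $C$, and those implied by $\lesssim$, depend only on $p$ and the VC dimension of $\mathcal C$.

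### A.1. Preliminaries

A class of VC dimension $d$ has, in every $L_1(Q)$, an $\varepsilon$-net of at most $(C/\varepsilon)^d$ sets (Haussler, 1995). Hence
$$\log|\mathcal A|+\log|\mathcal H_2|\lesssim\log m,\qquad \log|\mathcal U|+\log|\mathcal H_1|\lesssim M\log m\lesssim m^{2/5}.$$
Write $f=\int_0^1\mathrm I(f>s)\,ds$, round $s$ to a grid of mesh $\varepsilon/2$, and use an $(\varepsilon/2)^2$-net for the sets. This shows that the $L_2(Q)$ entropy of $\mathcal F$ is $\lesssim\varepsilon^{-1}\log(2/\varepsilon)$, uniformly in $Q$.

The same bound holds for any class $\mathcal G$ obtained by a bounded number of sums and products from $\pm\mathcal F$, $\rho$ and the indicators $\mathrm I(T\ge c)$ and $\mathrm I(X\le x)$. For independent pairs $(X_i,\zeta_i)$, symmetrization and the entropy integral then give
$$E\sup_{h\in\mathcal G}\Big|\sum\{\zeta_ih(X_i)-E\zeta_ih(X_i)\}\Big|^2\lesssim\sum E\zeta_i^2.\tag{A.1}$$
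For identically distributed pairs with $E\zeta^2<\infty$, the class $\{\zeta h(X)\}$ is Donsker. See Pollard (1990, Section 7) and van der Vaart and Wellner (1996, Theorems 2.5.2 and 2.14.1). In particular, $E\|n^{-1}\sum I_i\rho_i-\beta\|\lesssim n^{-1/2}\le\omega_n$.

Next, let $N$ count the points of an i.i.d. sample, and let $\mu=EN$. For a VC class $\mathcal D$ of dimension $\lesssim 1$ and a fixed set $H$,
$$E\sup_{B\in\mathcal D}\max\{0,\ N(B\cap H)-1.1\mu(B\cap H),\ \mu(B\cap H)-1.1N(B\cap H)\}\lesssim\log\{2+\mu(H)\}.\tag{A.2}$$
Indeed, condition on $N(H)=k$. The relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give this bound with $1.04$, $k\Pr(B\mid H)$ and $\log(2+k)$ in place of $1.1$, $\mu(B\cap H)$ and the right side. Moreover, $E\{1.04N(H)-1.1\mu(H)\}_+$ and $E\{\mu(H)-1.04N(H)\}_+$ are bounded, because $(x-a)_+\le x^2/(4a)$ and $\operatorname{Var}N(H)\le\mu(H)$.

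By MAR we may write $V_i=\mathrm I(U_i\le\pi_i)$, with $U_i$ uniform and independent of $(X_i,D_i)$. If the $a_i$ depend only on $(X_l,U_l)_{l\le n}$, Doob's inequality, applied in the order of $T$, gives
$$E\Big(\Big\|\sum I_ia_i(D_i-\rho_i)\Big\|^2\ \Big|\ (X_l,U_l)_{l\le n}\Big)\le\sum a_i^2.\tag{A.3}$$
The strata and the weights $\hat\gamma$ and $\hat w$ depend only on these variables.

Finally, for any random variable $0\le h\le1$ and any $t>0$,
$$Eh\le E(h/\pi)\le t^{-2}E(\pi h)+E\{\mathrm I(\pi<t)/\pi\}.\tag{A.4}$$

### A.2. The balanced imputation estimator

Take $\gamma_i=\min(L,1/\pi_i)$. Then $E\sum V_i\gamma_i^2\le L^2$, and $nE|\pi\gamma-1|\le nF(1/L)\le L$ by (2.3). With (A.1) this gives, for every law,
$$E\Gamma(\hat\gamma)\le E\Gamma(\gamma)\lesssim L^2.\tag{A.5}$$

Let $\rho$ be shaped. The least-squares inequality gives
$$\sum V_i(\hat f_i-\rho_i)^2\le2\sup_{f\in\mathcal F_n}\sum V_i(f_i-\rho_i)(D_i-\rho_i).$$
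By (A.1) and Chebyshev's inequality, $\rho\sim\hat f$ outside an event of probability $\lesssim n^{-1/2}$. When $\rho\sim\hat f$,
$$\Big\|n\hat\beta_{\rm BI}-\sum I_i\rho_i-\sum I_iV_i\hat\gamma_i(D_i-\rho_i)\Big\|\le\Delta(\hat\gamma).\tag{A.6}$$
Now (A.3) and (A.5) give (3.2).

Suppose that $E(1/\pi)<\infty$. By (A.1), pairs in $\mathcal F$ with $\sum V_i(f_i-f_i')^2\le n^{3/4}+1$ have $E\pi(f-f')^2=o_p(1)$ uniformly. By (A.4), the centered functions $(V/\pi-1)\mathrm I(T\ge c)(f-f')$ then have uniformly vanishing variance. They lie in a Donsker class, so $\Delta(1/\pi)=o_p(\sqrt n)$. It follows that
$$\Gamma(\hat\gamma)/n\le\Gamma(1/\pi)/n=E(1/\pi)+o_p(1),$$
and hence $\Delta_0(\hat\gamma)=o_p(n)$.

For a finite linear combination $h$ of indicators $\mathrm I(X\le x)$, we therefore have $n^{-1}\sum V_i\hat\gamma_ih(X_i)\to Eh$ in probability. Expanding the square,
$$\frac1n\sum V_i\{\hat\gamma_i-h(X_i)\}^2+\frac{\Delta(\hat\gamma)^2}n\le E\frac1\pi-2Eh+E\pi h^2+o_p(1)=E\pi\Big(h-\frac1\pi\Big)^2+o_p(1).$$
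The last expectation can be made arbitrarily small. Hence $\Delta(\hat\gamma)=o_p(\sqrt n)$ and $\sum V_i(\hat\gamma_i-1/\pi_i)^2=o_p(n)$. Together with (A.3) and (A.6), this proves (3.3).

### A.3. Accuracy of the strata

In Sections A.3–A.6, $\pi$ is shaped. Fix $\Lambda\in[1,L]$ such that
$$ntF(t)\le(\Lambda t)^4\qquad(t\ge1/\Lambda).\tag{A.7}$$
By (2.3), $\Lambda=L$ is always allowed. Taking $t=1$ shows that $n\le\Lambda^4$.

If $E(1/\pi)<\infty$, we may take $\Lambda=o(\sqrt n)$. Indeed, given $\varepsilon\in(0,1)$, we have $F(t)\le\varepsilon^2t$ for $t$ below some $t_0$. For $t\ge t_0$ and large $n$, we have $nt\le(\varepsilon\sqrt n\,t)^4$. So $\Lambda=\varepsilon\sqrt n$ is eventually allowed.

Write $G_s=\{\pi\le s\}$, and let $\mu=EN$ and $\nu=EN_V$ be the mean measures of one fold.

**Lemma A.1.** *If $b=2^{-j}\ge1/\Lambda$ and $\kappa=\log(2\Lambda b)$, then*
$$E\{b\,\mu(G_{b/4}\setminus B_j)+\nu(B_j\setminus G_{4b})\}\lesssim\kappa .$$

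*Proof.* Consider one pilot. Let $\mathcal D$ consist of the sets $B\setminus G_s$ and $G_s\setminus B$, for $B\in\mathcal C$ and $s\in\{b/4,b,4b\}$. There is a variable $K\ge0$ with $EK\lesssim\kappa$ such that, for these $s$ and all $H\in\mathcal D$:

1. $bN(H)\le1.1\,b\mu(H)+K$ and $b\mu(H)\le1.1\,bN(H)+K$;
2. $N_V(H)\le1.1\,s\mu(H)+K$ if $H\subset G_s$;
3. $s\mu(H)\le1.1\,N_V(H)+K$ if $H\cap G_s=\emptyset$ and $s\ge b$.

The first follows from (A.2), since $b\log(2+n)\lesssim b\{\kappa+\log(1/b)\}\lesssim\kappa$. The second follows from (A.2) restricted to $\{X\in G_{4b},V=1\}$, whose mean count is at most $(4\Lambda b)^4$.

For the third, let $H_l=\{2^ls<\pi\le2^{l+1}s\}$. Then $s\mu(H)\le\sum_{l\ge0}2^{-l}\nu(H\cap H_l)$. Apply (A.2) on each $\{X\in H_l,V=1\}$. By (A.7), the errors have total expectation $\lesssim\sum2^{-l}(\kappa+l)\lesssim\kappa$.

Combining these inequalities, $N_V(H)\le1.21\,sN(H)+CK$ in case 2, and $sN(H)\le1.21\,N_V(H)+CK$ in case 3. Hence $Q_b(G_b)\le CK$.

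Each $G_s$ has the trace of a member of $\mathcal C$. So the selected set $\hat B$ has $Q_b(\hat B)\le CK$, and we may use $B'=G_s$ in the two nonnegative maxima defining $Q_b$. For $H^-=G_{b/4}\setminus\hat B$ and $H^+=\hat B\setminus G_{4b}$, this gives
$$\tfrac b2N(H^-)\le N_V(H^-)+CK\le0.31\,bN(H^-)+CK,$$
$$N_V(H^+)\le2bN(H^+)+CK\le0.61\,N_V(H^+)+CK.$$
Thus $b\mu(H^-)\lesssim K$ and $N_V(H^+)\lesssim K$. Summing the first bound over the two pilots handles $G_{b/4}\setminus B_j$.

For the other term we use an argument of Aden-Ali et al. (2024). Let $q(x)=\Pr(x\in H^+)$ and $O_l=\{2^{-l-1}<q\le2^{-l}\}$. By (A.2),
$$2^{-l-1}\nu(O_l)\le E\nu(H^+\cap O_l)\lesssim\kappa+\log\{2+\nu(O_l)\},$$
so $\nu(O_l)\lesssim2^l(\kappa+l)$. The pilots are independent and identically distributed. Therefore
$$E\nu(B_j\setminus G_{4b})=\int q^2\,d\nu\le\sum_{l\ge0}4^{-l}\nu(O_l)\lesssim\kappa.\qquad∎$$

Fix the main fold, and let $J=\lfloor\log_2\Lambda\rfloor$. For $j\le J$ and $i\in S_j$, let $\bar\pi_i$ be the point of $[b/4,8b]$ nearest to $\pi_i$, and put $\bar V_i=\mathrm I(U_i\le\bar\pi_i)$. Call $i$ *exceptional* if $\bar\pi_i\ne\pi_i$. Let $e_j$ be the sum of $b+\pi_i$ over the exceptional subjects of $S_j$.

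Write $E_0$ for expectation given all the $X_i$ and the two pilots. Then $E_0\sum_{S_j}|V_i-\bar V_i|\le e_j$, and $S_j$ has at most $2^je_j$ exceptional subjects. These lie in $G_{b/4}\setminus B_j$ or, if $j\ge1$, in $B_{j-1}\setminus G_{8b}$. Lemma A.1 gives
$$Ee_j\lesssim\log(2\Lambda2^{-j}),\qquad\sum_{j\le J}2^jE(1+e_j)\lesssim\Lambda,\qquad\sum_{j\le J}4^jEe_j\lesssim\Lambda^2.\tag{A.8}$$
A subject outside $S_0\cup\dots\cup S_j$ lies in $B_j$. The expected number of such subjects is therefore at most
$$nF(4b)+Cb^{-1}\log(2\Lambda b).\tag{A.9}$$

Let $\mathcal J$ index the active strata with $j\le J$. An inactive stratum has fewer than $2^{j+1}$ subjects. So (A.7) and (A.9), with $j=J$, show that the expected number of subjects outside the strata of $\mathcal J$ is $\lesssim\Lambda$.

Put $v=\sum_{\mathcal J}2^j|S_j|=\sum_{\mathcal J}4^jm_j$. A subject of $S_j$ who is not exceptional has $2^j\le8\min(L,1/\pi_i)$. Using (2.2), (A.8) and $m_j\le4^{-j}v$, we obtain
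$$Ev\lesssim L^2,\qquad E\sum_{\mathcal J}2^jm_j^{2/5}\le E\,v^{2/5}\sum_{j\le J}2^{j/5}\lesssim\Lambda^{1/5}L^{4/5}.\tag{A.10}$$

### A.4. One stratum

**Lemma A.2.** *Let $j\in\mathcal J$ and $u_i=b/\bar\pi_i$. All sums are over $S_j$.*

*(i) $Z_j(g)\lesssim m^{2/5}$, and $\sum V_i\{\tilde\rho(X_i)-g_i\}(D_i-g_i)\lesssim2^jm^{2/3}$.*

*(ii) There is a variable $W_j$ with $E_0W_j\lesssim m^{2/5}+e_j$ such that, for every $f\in[0,1]^{S_j}$,*
$$\Big\|\sum I_iV_i(\hat u_i-u_i)(D_i-f_i)\Big\|\le Z_j(f)+W_j .$$

*Proof.* (i) All the sequences $h$ satisfy $|h_i|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. So at step $i$ the total $\sum_h\Phi_i(h)$, with $h^*$ included, increases by at most
$$V_i(D_i-g_i)\sum_h\Phi_i(h)h_i.$$
The last sum is a positive multiple of the quantity (3.1) minus $g_i$. It can be positive only if $g_i=1$, and negative only if $g_i=0$. Hence the total never exceeds its initial value, which is one. It follows that
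$$\sum V_i\{h_i(D_i-g_i)-h_i^2\}\le\log(1/q_h)$$
for every $h$. The two lists give the first claim, and $h^*$ gives the second.

(ii) We first approximate $u$. The sets $E(s)=\{i:u_i\ge s\}$ are traces of $\mathcal C$, and $u=1/8+\int_{1/8}^41_{E(s)}\,ds$. Let $E^\circ(s)\in\mathcal A$ approximate $E(s)$. Divide $(1/8,4]$ into $M$ equal intervals, and let $s^+$ be the right endpoint of the one containing $s$. Put
$$u^\circ=\frac18+\int1_{E^\circ(s)}\,ds,\qquad \tilde u=\frac18+\int1_{E^\circ(s^+)}\,ds\in\mathcal U .$$
Replacing $E(s)$ by its subset $E(s^+)$ lowers each $u_i$ by at most $4/M$. Therefore
$$b\sum|u_i-u_i^\circ|\lesssim1,\qquad b\sum(u_i-\tilde u_i)^2\lesssim M,\qquad b\int|E^\circ(s)\triangle E^\circ(s^+)|\,ds\lesssim M^2.\tag{A.11}$$
These bounds can be converted to sums over verified subjects: for fixed $a_i\ge0$,
$$E_0\sum V_ia_i\le8b\sum a_i+e_j\max a_i.$$

Next we bound $z=\tilde u-\hat u$. The definition of $\hat u$ gives
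$$\sum V_i(\hat u_i-u_i)^2\le\sum V_i(\tilde u_i-u_i)^2+2\sum(V_iu_i-b)z_i.$$
Since $z_i^2\le2(\hat u_i-u_i)^2+2(\tilde u_i-u_i)^2$, it follows that
$$\sum V_iz_i^2\le8\sum V_i(\tilde u_i-u_i)^2+\max_{y\in\tilde u-\mathcal U}\sum\{8(V_iu_i-b)y_i-V_iy_i^2\}.$$
Replacing $V_i$ by $\bar V_i$ inside the maximum costs $\lesssim e_j$ in expectation. The summands are then independent and bounded, with mean $-\bar\pi_iy_i^2$ and second moment $\lesssim\bar\pi_iy_i^2$. For a small absolute constant $\lambda>0$, the exponential of $\lambda$ times their sum thus has mean at most one. So the maximum has expectation $\lesssim\log|\mathcal U|$, and
$$E_0\sum V_iz_i^2\lesssim m^{2/5}+e_j.\tag{A.12}$$

Finally, $\{i:T_i\ge c\}$ differs from some $B\in\mathcal I$ only inside one block. Let $K'$ be the largest number of verified subjects in a block. There are at most $m+1$ blocks, and $\sum\bar\pi_i\le8$ in each, so $E_0K'\lesssim\log m+e_j$.

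Replace $I_i(c)$ by $1_B$, and write $\hat u-u=-z+(\tilde u-u^\circ)+(u^\circ-u)$. Use $\mathcal H_1$ for the first part, and $\mathcal H_2$ under the integral sign for the second. This proves the inequality in (ii) with
$$W_j=4K'+\frac18\sum V_iz_i^2+\frac1{2M}\int\sum_{i\in E^\circ(s)\triangle E^\circ(s^+)}V_i\,ds+\sum V_i|u_i^\circ-u_i| .$$
The bound on $E_0W_j$ follows from (A.11) and (A.12). ∎

### A.5. A maximal inequality

The next proof uses chaining with adaptive truncation, as in Ossiander (1987).

**Lemma A.3.** *Let $\emptyset\ne\mathcal J'\subset\mathcal J$ be determined by the covariates and the pilots. Let $j^*$ be its largest element and $v'=\sum_{\mathcal J'}2^j|S_j|$. On these strata, let $\xi_i$ be martingale differences under $E_0$ for the filtration generated by $(U_l,D_l)_{l\le i}$, with $|\xi_i|\le1+2^{j+2}\bar V_i$ on $S_j$. For every integer $r\ge0$,*
$$E_0\Big\|\sum I_i\xi_i\Big\|\lesssim r\Big(\sum E_0\xi_i^2\Big)^{1/2}+2^{-r/4}\sqrt{v'}+2^{j^*/2}(v')^{1/4}.$$
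*In particular, the left side is $\lesssim\sqrt{v'}$.*

*Proof.* Sort the subjects by decreasing $T$, and give those in $S_j$ the length $2^j$. Place each at its cumulative length in $(0,v']$. The sums to be bounded are then sums over intervals $(0,y]$.

Let $k_j$ be the largest integer with $4^j\le v'2^{-k_j}$. It is nonnegative because $m_j\ge2$. For stratum $j$, split $(0,y]$ into at most one dyadic interval of each length $v'2^{-k}$, $0\le k\le k_j$, and a remainder contained in a dyadic interval of level $k_j$.

At level $k$, collect the strata with $k_j\ge k$. Their sum over a dyadic interval is a martingale with predictable variance $\lesssim v'2^{-k}$ and increments $\lesssim(v'2^{-k})^{1/2}$. By the martingale Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.11), its $L_4$ norm is $\lesssim(v'2^{-k})^{1/2}$. The maximum over the $2^k$ intervals therefore has expectation $\lesssim2^{-k/4}\sqrt{v'}$.

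By orthogonality, this expectation is also at most $(\sum E_0\xi_i^2)^{1/2}$. We use the second bound for $k<r$ and the first for $k\ge r$.

An interval of level $k_j$ contains at most $3\cdot2^j$ subjects of $S_j$, and their $\bar\pi_i$ sum to at most $24$. The sum of their $|\xi_i|$ thus has $L_4$ norm $\lesssim2^j$. The largest remainder for stratum $j$ has expectation $\lesssim2^{j+k_j/4}\le2^{j/2}(v')^{1/4}$, and we sum this over $j\le j^*$. The last assertion follows from $r=0$ and $4^{j^*}\le v'$. ∎

### A.6. The stratified weighting estimator

On the strata of $\mathcal J$, put $\xi_i(f)=f_i-\rho_i+\bar V_i(D_i-f_i)/\bar\pi_i$. We claim that, for every vector $f$ with entries in $[0,1]$,
$$\Big\|\sum_{\rm fold}I_i\{f_i+V_i\hat w_i(D_i-f_i)-\rho_i\}-\sum_{j\in\mathcal J}\sum_{S_j}I_i\xi_i(f)\Big\|\le\sum_{j\ \rm retained}2^jZ_j(f)+W,\tag{A.13}$$
where $W$ does not depend on $f$ and $EW\lesssim\Lambda^{1/5}L^{4/5}$. There are three contributions.

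- A retained stratum of $\mathcal J$ contributes at most $2^j\{Z_j(f)+W_j+4\sum|V_i-\bar V_i|\}$, by Lemma A.2.
- A stratum of $\mathcal J$ that is not retained contributes at most $2^{j+2}\sum\bar V_i$. In this case $\sum V_i>32m$, which implies $\sum\bar V_i\le3\sum|V_i-\bar V_i|+2(\sum\bar V_i-16m)_+$. The right side has $E_0$-expectation $\lesssim1+e_j$, since $\sum\bar V_i$ has mean and variance at most $8m$.
- Every stratum satisfies $\sum V_i\hat w_i\le128|S_j|$. So the subjects outside the strata of $\mathcal J$ contribute at most $129$ times their number.

The claim now follows from (A.8)–(A.10).

Take $f=g$. Apply Lemma A.2(i) to the first contribution, which is the only one involving $Z_j$. By (A.10), the left side of (A.13) then has expectation $\lesssim\Lambda^{1/5}L^{4/5}$.

Given the covariates and the pilots, $g_i$ depends only on earlier subjects. Hence the $\xi_i(g)$ are martingale differences, and Lemma A.3 gives $E\|\sum I_i\xi_i(g)\|\lesssim E\sqrt v\lesssim L$. Choosing $\Lambda=L$ and adding the three folds proves (3.2).

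Now let $E(1/\pi)<\infty$ and $\Lambda=o(\sqrt n)$, so that $\Lambda^{1/5}L^{4/5}=o(\sqrt n)$. It remains to compare $\sum I_i\xi_i(g)$ with $\sum_{\rm fold}I_iV_i(D_i-\rho_i)/\pi_i$. Fix $j_0$, and let $S$ be the union of the strata of $\mathcal J$ with $j\le j_0$. The difference equals
$$\sum_{j\in\mathcal J,\,j>j_0}\sum_{S_j}I_i\xi_i(g)+\sum_SI_i\Big(1-\frac{\bar V_i}{\bar\pi_i}\Big)(g_i-\rho_i)+\sum_{\rm fold}I_i\Big\{\mathrm I(i\in S)\frac{\bar V_i}{\bar\pi_i}-\frac{V_i}{\pi_i}\Big\}(D_i-\rho_i).$$

For the first term, the argument for (A.10) gives
$$Ev'\lesssim nE\{\mathrm I(\pi\le2^{3-j_0})/\pi\}+\Lambda^2.$$
By Lemma A.3, the expected norm of this term, divided by $\sqrt n$, vanishes as $n\to\infty$ and then $j_0\to\infty$.

For the second term, take expectations in Lemma A.2(i), and use $(\tilde\rho-g)(\rho-g)\ge(\rho-g)^2-|\tilde\rho-\rho|$. By consistency of $\tilde\rho$,
$$E\sum_S\pi_i(g_i-\rho_i)^2\le O(n^{2/3})+nE\{\pi|\tilde\rho-\rho|\}=o(n).$$
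By (A.4), the factor $\pi_i$ can be dropped. Apply Lemma A.3 with $v'\le2^{j_0}n$, and let $n\to\infty$ and then $r\to\infty$. The term is $o_p(\sqrt n)$.

In the third term, a summand vanishes unless $i\notin S$ or $i$ is exceptional. By (A.8), $S$ contains $O(\log n)$ exceptional subjects on average, and on $S$ we have $1/\bar\pi_i\le2^{j_0+2}$. By (A.9), the expected number of subjects outside $S$ is at most $nF(2^{2-j_0})+o(n)$. Hence (A.3) and (A.4) show that the mean squared norm of this term, divided by $n$, vanishes as $n\to\infty$ and then $j_0\to\infty$. This proves (3.3).

### A.7. The combined estimator

By (A.1) and Chebyshev's inequality, $\Pr(t_\pi>n^{3/4})\lesssim n^{-1/2}$ if $\pi$ is shaped. The same holds for $t_\rho$ if $\rho$ is shaped. Since $n^{-1/2}\le\omega_n$, it suffices for (3.2) to treat the third rule of Section 3.3.

**Shaped $\pi$.** Take $\Lambda=L$. Under $E_0$, inequality (A.1) gives
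$$E_0\sup_{f\in\mathcal F_n}\Big\|\sum I_i\xi_i(f)\Big\|\lesssim\sqrt v.$$
By (A.13), there is then a variable $W'$ with $EW'\lesssim L$ such that $n\|\Psi(f,\hat w)-\beta\|\le Z(f)+W'$ for all $f\in\mathcal F_n$.

For $f\sim\hat f$, we also have $n\|\hat\beta_{\rm BI}-\Psi(f,\hat\gamma)\|\le\Delta(\hat\gamma)$. Choosing the $f$ that defines $R$ gives
$$\|\hat\beta_{\rm BI}-\beta\|\le R+\{\Delta(\hat\gamma)+W'\}/n .$$
Projection on an interval is a contraction. Under the third rule, therefore,
$$\|\hat\beta-\beta\|\le\|\hat\beta_{\rm SW}-\beta\|+\{\Delta(\hat\gamma)+W'\}/n,$$
and (3.2) follows from Section A.6 and (A.5).

**Shaped $\rho$.** Under the third rule, $\|\hat\beta-\beta\|\le\|\hat\beta_{\rm BI}-\beta\|+R$. Outside an event of probability $\lesssim n^{-1/2}$, we may bound $R$ by taking $f=\rho$.

Let $v^*$ be the sum of $2^j|S_j|$ over all retained strata, so that $\sum V_i\hat w_i^2\le512v^*$. Given all the $(X_i,U_i)$, each $\exp\sum V_i\{h_i(D_i-\rho_i)-h_i^2\}$ with $h$ in $\mathcal H_1$ or $\mathcal H_2$ has mean at most one. Hence $Z_j(\rho)$ has conditional mean $\lesssim m_j^{2/5}$.

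In a retained stratum, $4^j\le4^jm_j\le v^*$. The sum of $2^jm_j^{2/5}$ over these strata is thus $\lesssim\sqrt{v^*}$. By (A.3) and (A.5), it remains to show that $E\sqrt{v^*}\lesssim L$ for an arbitrary $\pi$. It suffices to treat one fold.

Put $\tilde L=\max\{L,\ L^{-1}\sum\min(L,1/\pi_i)\}$. Then $E\tilde L\le2L$ and $\sum\min(\tilde L,1/\pi_i)\le\tilde L^2$. For an active stratum, let
$$n_j=|S_j|\ge2^{j+1},\qquad s_j=\sum_{S_j}\pi_i,\qquad y_j=\sum_{S_j}\min(\tilde L,1/\pi_i).$$
The Cauchy–Schwarz inequality gives
$$n_j^2\le y_j(n_j/\tilde L+s_j),\qquad\sum_jy_j\le\tilde L^2.\tag{A.14}$$

If $s_j\le64m_j$, then (A.14) gives $2^{j+1}\le\tilde L+64\tilde L^22^{-j}$, so $2^j\le6\tilde L$. Using (A.14) again, $2^jn_j\le70y_j$. These strata contribute at most $70\tilde L^2$ to $v^*$.

If $s_j>64m_j$, Chernoff's inequality shows that the stratum is retained with probability at most $e^{-s_j/8}$. Also, (A.14) gives $n_j\le\tilde L(2+\sqrt{2s_j})$, that is, $n_j\le\tilde L\{2+(2s_j)^{1/2}\}$. Consequently
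$$n_je^{-s_j/8}\lesssim\min(\tilde L,\tilde L^3/n_j^2)\le\tilde L\min(1,4^{-j}\tilde L^2).$$
Multiplying by $2^j$ and summing gives a contribution $\lesssim\tilde L^2$. Hence $E_0v^*\lesssim\tilde L^2$ and $E\sqrt{v^*}\lesssim L$. This completes the proof of (3.2).

**The expansion.** By (A.1), $t_\rho/n$ converges in probability to
$$\inf_{f\in\mathcal F}\sup_x|E\{\pi(\rho-f)\mathrm I(X\le x)\}|.$$
Suppose that this infimum is zero. Since $\mathcal F$ is totally bounded in $L_2$, a minimizing sequence has an almost surely convergent subsequence. Its limit equals $\rho$, because $\pi>0$. So $\rho$ is shaped.

Thus, if $\rho$ is not shaped, $t_\rho>n^{3/4}$ with probability tending to one. The same argument applies to $\pi$ and $t_\pi$.

If exactly one of $\pi$ and $\rho$ is shaped, $\hat\beta$ therefore equals the corresponding estimator with probability tending to one. If both are shaped, $\hat\beta(c)$ always lies between $\hat\beta_{\rm BI}(c)$ and $\hat\beta_{\rm SW}(c)$, and both of these satisfy (3.3). In every case (3.3) holds for $\hat\beta$. ∎
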